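# Two Particles Can Be Worse Than One: Worst-Case Scaling of Particle Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle Monte Carlo Tree Search (PMCTS) is guaranteed to evaluate its current search policy more accurately as the number of particles $N$ grows. We show that this guarantee does not carry over to the action it returns. For the published softmax rule, without value rescaling and with any fixed hyperparameters, we construct binary trees of depth $H$ with an exact value network. On them, with probability tending to one, a single particle finds the optimal action within $6H$ iterations, while any $N$ from $2$ to $\exp(2^{H^2/2-O(H\log H)})$ settles permanently on an action that is worse by $\frac12-o(1)$. Even exact evaluation needs $2^{H^2/2-O(H\log H)}$ iterations. We match both exponents $H^2/2$ by upper bounds for all binary trees with values in $[0,1]$ and prior probabilities at least $2^{-H}$. The slowdown under exact evaluation comes from weighting backups by the effective sample size: with unit weights, $\tilde O(H^2/\varepsilon)$ iterations give an $\varepsilon$-optimal action.

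## 1 Introduction

Monte Carlo Tree Search (MCTS) turns computation into better decisions, and much of the available computation is parallel. Oren et al. [1] recently proposed Particle MCTS (PMCTS) to exploit it. In each iteration, $N$ particles descend the search tree independently. Their importance weights are merged over duplicate trajectories, and each backup is weighted by its effective sample size (ESS).

The theory of PMCTS concerns a single iteration. With the tree held fixed, a batch estimates the value of an improved policy with error $O_{\mathbb P}(N^{-1/2})$, and a larger ESS means less evaluation noise. Oren et al. suggest better proposals, sampling without replacement and resampling as ways to go further. Two questions remain. Do more accurate iterations add up to a search that is at least as good as with one particle? And how good would the search be if the sampling error were removed entirely?

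We answer both in the worst case over binary trees of depth $H$, with values in $[0,1]$ and prior probabilities at least $2^{-H}$.

(I) There is a tree that one particle solves in $6H$ iterations and on which every $N$ from $2$ to $\exp(2^{H^2/2-O(H\log H)})$ fails permanently, each with high probability.

(II) On the same tree, every sampler whose weights are accurate to $2^{-d}$ along the optimal path, with $d\le H$, needs $2^{Hd-d^2/2-O(H\log H)}$ iterations. This lower bound grows with the accuracy.

(III) The exponent $H^2/2$ is sharp, both for the number of particles and for the number of iterations under exact evaluation.

(IV) Under exact evaluation, replacing the ESS by $1$ in the backup makes the number of iterations polynomial.

These results are consistent with the theorems of [1] and show the limit of improving them: per-iteration accuracy alone cannot give PMCTS an efficient guarantee for the whole search. The results are asymptotic in $H$ and do not describe typical benchmarks. Results (I), (III) and (IV) concern the selection rule as written in [1]. Result (II) also covers min–max rescaling of the values, which is common in implementations.

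## 2 Background

An *instance* is a complete binary tree of depth $H$ with three ingredients: a payoff in $[0,1]$ at each leaf, a prior policy $\pi_\theta$ whose probabilities are all at least $2^{-H}$, and a value network $v_\phi$ with values in $[0,1]$ that equals the payoff on leaves. We write $sa$ for the child of $s$ under action $a$, and often identify the action with the child. The expected payoff of a policy is $V^\pi$ and the optimal payoff is $V^*$. The network is *exact* if $v_\phi=V^{\pi_\theta}$. Throughout, $\log$ has base two.

### 2.1 Particle MCTS

At the start of iteration $i$, each node *present* in the search tree has a value $v_i(s)$ and a count $m_i(s)$. Absent nodes have count zero. Initially only the root is present.

Set $q_i(s,a)=v_i(sa)$ if $sa$ is present. Otherwise $q_i(s,a)$ is the completed value of [3]. It equals $v_\phi(s)$ if both children are absent, and is a convex combination of $v_\phi(s)$ and the sibling's value if the sibling is present. The target and proposal policies are

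$$
\pi_i(a|s)\propto\pi_\theta(a|s)\,e^{\beta_i(s)q_i(s,a)},\qquad \beta_i(s)=c\big(c_0+\max_a m_i(sa)\big),\qquad \hat\pi_i\propto\pi_i^{1/\eta}. \tag{1}
$$

We fix $c,c_0>0$ and $\eta\ge1$, and implicit constants may depend on them. Oren et al. use $c=0.1$, $c_0=50$ and $\eta=1.5$.

**Selection:** A *trajectory* runs from the root to the first node that is absent or a leaf, and we identify it with that endpoint $u$. Each of $N$ particles independently samples a trajectory from $\hat\pi_i$ and receives the weight $\prod\pi_i/\hat\pi_i$ along it.

**Expansion:** Each new endpoint $u=sa$ is inserted with value $v_\phi(u)$ and count $1$. *Retrospective reweighting* multiplies its weight by $\pi_i^+(a|s)/\pi_i(a|s)$, where $\pi_i^+$ is the target recomputed after the insertions.

**Backpropagation:** Weights with the same endpoint are added. A previously present node $s$ is *visited* if a selected trajectory contains it. For such a node, let $b_i(u|s)$ be the weights normalized over the trajectories through $s$, and put

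$$
\nu_i(s)=\sum_u b_i(u|s)v_\phi(u),\qquad \mathrm{ESS}_i(s)=\Big(\sum_u b_i(u|s)^2\Big)^{-1}\ge\frac1{\max_u b_i(u|s)}.
$$

The update is

$$
m_{i+1}(s)=m_i(s)+\mathrm{ESS}_i(s),\qquad v_{i+1}(s)=\frac{m_i(s)v_i(s)+\mathrm{ESS}_i(s)\nu_i(s)}{m_{i+1}(s)}. \tag{2}
$$

After $M$ iterations, PMCTS *recommends* the present child of the root with the largest probability under $\pi_{M+1}$. The *regret* is $V^*(\text{root})-V^*(\text{recommended child})$.

### 2.2 Idealized evaluation

Let $p_i(u|s)$ be the probability of reaching $u$ from $s$ under $\pi_i$. A *sampler* is any procedure that replaces the selection step and outputs positive weights on a nonempty set of trajectories. It is *$\xi$-accurate at $s$* if, whenever $s$ is visited,

$$
|b_i(u|s)-p_i(u|s)|\le\xi\quad\text{for every trajectory }u\text{ through }s.
$$

Here $b_i$ is taken before retrospective reweighting and is zero on unselected trajectories. *Exact evaluation* selects every trajectory with its target probability as its weight. It is the limit of an iteration as $N\to\infty$.

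## 3 A Tree on Which Particles Hurt

We give the construction and then describe informally the two effects that it exploits.

### 3.1 The construction

Put

$$
\lambda=\frac{0.95}{H},\qquad \Delta=\frac{\eta\lambda}{c},\qquad \delta=H^{-3},\qquad \rho=H^{-4\eta}.
$$

The tree $T_H$ has a *spine* $x_0,\dots,x_H$ from the root to a leaf with payoff $1$. The other child of $x_k$ is $y_k$, and we call the subtree of $y_k$ a *bush*. Every leaf of this bush pays $e_k$, where

$$
e_0=\tfrac12+\Delta,\qquad e_k=\tfrac12+(H-k)\delta\quad(1\le k\le H-2),\qquad e_{H-1}=0.
$$

The prior has $\pi_\theta(y_k|x_k)=\rho$ for $1\le k\le H-2$ and is uniform elsewhere. The value network is exact.

The optimal root action is $x_1$, and $y_0$ has regret $\frac12-\Delta$. The prior never favors a suboptimal action. We call an iteration a *descent* if some trajectory contains $x_1$, and a *hit* if some trajectory ends at $x_H$.

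### 3.2 Counts grow faster than depth

A descent extends the spine by at most one node, so a hit requires $H$ descents. Until then $y_0$ looks slightly better, and the odds of choosing $x_1$ are about $e^{-\lambda m(y_0)}$.

Two particles in the bush usually reach different endpoints and add $2$ to $m(y_0)$. Two particles on the spine usually coincide and gain only one level. Parallel search therefore uses up its exploration sooner.

### 3.3 Many mediocre leaves outvote one good leaf

A huge batch does reach $x_H$, but by then the spine nodes prefer their bushes. While $x_k$ prefers its bush, its backups spread over about $2^{H-k}$ leaves and have an ESS of that order. Once it prefers the spine, its backups concentrate on one leaf and have an ESS near $1$.

Each early iteration thus takes about $2^{H-k}$ later ones to outweigh, up to a polynomial factor. Meanwhile the parent of $x_k$ keeps collecting heavy backups from its own bush. The delays multiply, giving $\prod_k2^{H-k}\approx2^{H^2/2}$.

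This suggests a variant with *unit weights*, in which $\mathrm{ESS}_i(s)$ is replaced by $1$ in (2).

## 4 Theoretical Analysis

We establish four results. The first two are lower bounds on $T_H$, the third shows that no instance is substantially harder, and the fourth isolates the role of the ESS.

**Theorem 1 (One particle against many (informal)).** *Run PMCTS with rule (1) on $T_H$. With probability $1-o(1)$, one particle recommends the optimal action at every budget $M\ge6H$. For each $N$ with $2\le N\le\exp(2^{H^2/2-O(H\log H)})$, with probability $1-o(1)$ the regret is $\frac12-o(1)$ at every budget $M\ge H$.*

*Intuition.* Without a hit, one particle would make about $1/\lambda\approx1.05H$ descents in total, which is enough. Two particles make about $(1+\ln2)/(2\lambda)\approx0.89H$, which is not. Very large batches reach the winning leaf, but the root stops sending particles down the spine before the delays of Section 3.3 have elapsed.

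**Theorem 2 (Accurate samplers are slow (informal)).** *Let $2\le d\le H$. With rule (1) and backup (2), any sampler that is $2^{-d}$-accurate on the spine of $T_H$ needs $2^{Hd-d^2/2-O(H\log H)}$ iterations to recommend the optimal action, whatever its batch size. Exact evaluation needs $2^{H^2/2-O(H\log H)}$.*

*Intuition.* An accurate sampler must spread its weight whenever the target does. The ESS of a bush is then large, which is what causes the delay.

**Theorem 3 (Matching upper bounds (informal)).** *On every instance, exact evaluation with (1) and (2) has regret at most $2^{-H}$ after $2^{H^2/2+O(H\log H)}$ iterations. At that budget, so does PMCTS with $\exp(2^{H^2/2+O(H\log H)})$ particles, with high probability.*

*Intuition.* At height $j$ all backup weights lie between $1$ and $2^j$, so one level can magnify earlier errors by little more than $2^j$.

**Theorem 4 (Unit weights (informal)).** *On every instance, exact evaluation with rule (1) and unit weights has regret $O(H^2\ln M/M)$ after $M>H$ iterations. With high probability, $e^{O(HM)}$ particles achieve the same bound.*

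*Intuition.* With unit weights, $\beta_iq_i$ is essentially a running sum of action values. The search then performs natural policy gradient on the tree.

Formal statements and proofs are in Appendix B.

## 5 Related Work

The closest work is [1], whose guarantees condition on the tree at the start of one iteration. We know of no earlier bounds on the number of particles or iterations that a complete PMCTS search needs.

The spine of $T_H$ is modeled on the chain of Coquelin and Munos [4]. Orseau and Munos [5] corrected their analysis and extended it to AlphaZero's selection rule. On those chains, serial search takes super-exponential time to reach the reward. On $T_H$, single-particle search takes linear time and exact evaluation reaches the reward in iteration $H$, so the difficulty is created by parallelism. Delays that compound along a chain also drive the lower bound of Li et al. [6] for softmax policy gradient. Premature commitment of Boltzmann exploration is known for bandits [7]. Our root construction uses it, tuned to separate one particle from two.

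It is classical that extra processors can slow down branch-and-bound [8]. For MCTS, Liu et al. [9] give necessary conditions for the excess regret of parallel UCT variants to vanish. Golowich et al. [10] prove lower bounds on the sampling error of sequential Monte Carlo. None of these works treats ESS-weighted backups. The batched search of Frankston and Howard [11] computes values in a single bottom-up pass, and so falls outside our lower bounds.

The proof of Theorem 4 adapts the natural policy gradient analysis of Agarwal et al. [12]. We claim only the reduction to that analysis.

## 6 Conclusions and Future Work

On worst-case binary trees, a second particle can turn a linear-time success of PMCTS into permanent failure. Success is restored once $\log\ln N$ reaches $H^2/2$, up to $O(H\log H)$. With ESS weights, even perfect evaluation needs $2^{(1/2+o(1))H^2}$ iterations, against polynomially many with unit weights. Efficient worst-case guarantees therefore require more than an accurate sampler.

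We have not shown that unit weights help at practical batch sizes, where the ESS has a real benefit in reducing noise. It is open whether a weighting can keep that benefit together with a polynomial iteration bound. It is also open whether Theorem 1 has an analogue under min–max rescaling.

## A Symbols

| Symbol | Meaning |
|---|---|
| $H,\ M,\ N$ | depth, number of iterations, number of particles |
| $v_i(s),\ m_i(s)$ | value and count at the start of iteration $i$ |
| $p_i,\ b_i$ | target probabilities and normalized weights of trajectories |
| $x_k,\ y_k,\ e_k$ | spine node, root of its bush, payoff of that bush |
| $\Delta,\ \delta$ | excess of $e_0$ over $\frac12$, spacing of $e_1,\dots,e_{H-2}$ |
| $\rho$ | prior probability of leaving the spine at $x_1,\dots,x_{H-2}$ |
| $\lambda,\ \lambda'$ | $0.95/H$ and $\lambda-c/(\eta H^2)$ |

## B Formal Theoretical Analysis

Throughout, $H$ is sufficiently large. We use Chernoff's bound in this form: for $0<\varepsilon\le1$, a binomial variable with mean $\mu$ lies in $(1\pm\varepsilon)\mu$ except with probability at most $2e^{-\varepsilon^2\mu/3}$.

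### B.1 Basic properties of $T_H$

Level $h$ of a bush consists of the $2^h$ nodes at distance $h$ below its root. A level is *balanced* in an iteration if all earlier levels are present and each of its nodes receives between $\frac12$ and $\frac32$ times its expected number of particles.

For $1\le k\le H-3$, call $x_k$ *closed* if $x_{k+1}$ is present and $v(x_{k+1})\le e_k-\delta/2$. Call the root *closed* if $x_1$ is absent or $v(x_1)\le e_1+\delta/2$.

**(F1)** Inside the bush of $y_k$, all stored and completed values equal $e_k$. Hence $\pi_i$, $\hat\pi_i$ and $\pi_i^+$ are uniform there, and all particles through $y_k$ have equal weight. If level $h\ge1$ is balanced, then $b_i(u|y_k)\le3\cdot2^{-h}$ for all $u$, so $\mathrm{ESS}_i(y_k)\ge2^h/3$.

**(F2)** We have $v_\phi(x_{H-1})=\frac12$, and $v_\phi\ge\frac12$ everywhere except at $y_{H-1}$. For $k\le H-2$, we have $v_\phi\le e_k$ throughout the subtree of $x_k$, except at $x_H$. Thus $v(x_k)\le e_k$ until a hit has occurred. In particular, the root is closed until $H$ descents have been completed.

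**(F3)** Suppose that the root is closed. Then:

- each particle chooses $y_0$ with probability at least $\frac12$;
- if $x_1$ is present, the proposal odds of $x_1$ against $y_0$ are at most $e^{-\lambda' m(y_0)}$;
- if $y_0$ is present, it is recommended.

Indeed, $e_1+\delta/2\le\frac12+H^{-2}\le v_\phi(x_0)\le e_0$. So $q(x_0,y_0)\ge q(x_0,x_1)$ whichever children are present, and the difference is at least $\Delta-H^{-2}$ when both are.

**Lemma 1 (Locking).** *Suppose that $m(y_0)\ge m^*$ at some stopping time. From then on, the expected number of descents that begin with the root closed and $x_1$ present is $O(HNe^{-\lambda'm^*})$.*

*Proof.* Fix an integer $j\ge0$. Consider the iterations that begin with the root closed, $x_1$ present and $m(y_0)\in[m^*+j,m^*+j+1)$. By (F3), each raises $m(y_0)$ by at least $1$ with probability at least $\frac12$. So there are at most two of them in expectation. Each is a descent with probability at most $Ne^{-\lambda'(m^*+j)}$. Sum over $j$. ∎

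The next lemma is deterministic and holds for any sampler and any selection rule.

**Lemma 2 (Cascade).** *Let $1\le D\le H-3$, let $G_1,\dots,G_D$ be positive integers, and put $I=G_1\cdots G_D$. Suppose that in every hit $i\le I$, every closed $x_k$ with $1\le k\le D$ has $\mathrm{ESS}_i(x_k)\ge G_k/\delta^2$. Then the root is closed at the start of every iteration $i\le I$.*

*Proof.* Suppose that $t\ge1$ hits precede iteration $i$. Let $W\le m_i(x_k)$ be the sum of $\mathrm{ESS}_j(x_k)$ over these hits $j$. Since $b_j(x_H|x_k)\le\mathrm{ESS}_j(x_k)^{-1/2}$, (F2) and Cauchy–Schwarz give

$$
m_i(x_k)\big(v_i(x_k)-e_k\big)\le\tfrac12\sum_{\text{hits }j}\mathrm{ESS}_j(x_k)\,b_j(x_H|x_k)\le\tfrac12\sum_{\text{hits }j}\sqrt{\mathrm{ESS}_j(x_k)}\le\tfrac12\sqrt{tW}.
$$

Therefore

$$
v_i(x_k)\le e_k+\tfrac12\sqrt{t/W}. \tag{3}
$$

Put $t_k=G_k\cdots G_D$ and $t_{D+1}=1$. We claim that $v_i(x_k)\le e_k+\delta/2$ whenever $x_k$ is present, $i\le I$, and the number $t$ of hits before $i$ is less than $t_k$. For $t=0$, and hence for $k=D+1$, this is (F2).

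Assume the claim for $k+1$, and let $1\le t<t_k$. Since $e_{k+1}+\delta/2=e_k-\delta/2$, the node $x_k$ was closed in each of the first $\min(t,t_{k+1})$ hits. Thus

$$
W\ge\min(t,t_{k+1})\,G_k/\delta^2\ge t/\delta^2,
$$

and (3) gives the claim for $k$. Finally, fewer than $t_1=I$ hits precede any iteration $i\le I$. ∎

### B.2 One particle against many

**Theorem 1 (formal).** *Fix $c,c_0>0$ and $\eta\ge1$. There are a constant $C$ and a sequence $\varepsilon_H\to0$ such that PMCTS, as defined in Section 2.1, behaves as follows on $T_H$.*

*(a) If $N=1$, then with probability at least $1-\varepsilon_H$ it recommends $x_1$ for all $M\ge6H$.*

*(b) For each $N$ with $2\le N\le\exp(2^{H^2/2-CH\log H})$, with probability at least $1-\varepsilon_H$ it recommends $y_0$ for all $M\ge H$.*

*Proof of (a).* Every ESS equals $1$. The subtree of $x_1$ changes only in descents, so we may generate an infinite sequence of descents first and make the root's choices afterwards.

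A descent is of one of four kinds. It inserts one of $x_1,\dots,x_{H-1}$, or it is a hit, or it is a *miss* ending at $y_{H-1}$, or it is an *exit* through one of $y_1,\dots,y_{H-2}$.

**Misses.** While $x_H$ is absent, its completed value at $x_{H-1}$ is at least the value of $y_{H-1}$. So the expected number of misses before the first hit is at most $1$. At most one later miss inserts $y_{H-1}$. Once both leaves are present and $x_H$ has count $t$, the odds of a miss against a hit are at most $e^{-ct/\eta}$. The expected total number of misses is therefore at most $2+\sum_{t\ge1}e^{-ct/\eta}=O(1)$. With probability $1-o(1)$ there are at most $K=\lceil\ln\ln H\rceil$ misses.

**Exits.** Take independent uniform variables $U_n$ on $[0,1]$, and let descent $n$ be an exit exactly when $U_n$ is at most its conditional exit probability. Put $Z_n=\#\{j\le n:U_j\le H^{-2}\}$. Doob's inequality for the reverse martingale $Z_n/n$ shows that $Z_n\le nH^{-3/2}$ for all $n$, except with probability at most $H^{-1/2}$.

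Assume both events. We show by induction that every descent has exit probability at most $H^{-2}$. Suppose that this holds for the first $n$ descents, of which $t$ are hits and $L\le K$ are misses. Then at most $nH^{-3/2}$ are exits. By (F2), for each present $x_j$ with $1\le j\le H-1$,

$$
t\ge n-(H-1)-K-nH^{-3/2},\qquad m(x_j)\big(v(x_j)-\tfrac12\big)\ge\tfrac12(t-L),\qquad m(x_j)\le n. \tag{4}
$$

Consider $x_k$ with $1\le k\le H-2$. There are two cases.

- If $n\ge1.01H$, then $t-L\ge n/200$, so $v(x_j)\ge\frac12+\frac1{400}>e_0$ for all $1\le j\le H-1$. Hence $q(x_k,y_k)\le q(x_k,x_{k+1})$, and the target odds of $y_k$ are at most $2\rho$.
- If $n<1.01H$, there has been no exit. If $x_{k+1}$ is absent, the target is the prior. Otherwise put $m=m(x_{k+1})$. Then $\beta(x_k)=c(c_0+m)$, and by (4) the advantage of $y_k$ is at most $H^{-2}+K/(2m)$. The target odds of $y_k$ are at most $2\rho e^{O(K)}$.

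In both cases the proposal odds are at most $H^{-4+o(1)}$. Summing over $k$ completes the induction.

We record three consequences for $v(x_1)$ after $n\ge1$ descents, when $m(x_1)=n$. It exceeds $e_0$ if $n\ge1.01H$. It is at least $\frac12-K/(2n)$ for the *exceptional* indices $H\le n<H+2K$. It is at least $\frac12$ for all other $n$, because then $L=0$ or $t\ge K$.

**The root.** Fix such a sequence of descents, and put $n^*=\lceil1.01H\rceil$. Define

$$
f(n)=\lambda^{-1}\big(0.02-\ln(1-e^{0.02}\lambda n)\big).
$$

Since $e^{0.02}\lambda n^*<0.98$, on $[0,n^*]$ we have $n\le f(n)\le4.2H$ and $f'=e^{\lambda f}=O(1)$.

Let $0\le n<n^*$. Between descents $n$ and $n+1$, the advantage of $y_0$ is at most $\Delta$, plus $K/(2n)$ if $n$ is exceptional. As long as $m(y_0)\le f(n)$, we have $\beta(x_0)\le c(c_0+f(n))$. The proposal odds of $y_0$ are then at most a deterministic number $\mu_n$. It equals $e^{\lambda c_0}f'(n)$ for ordinary $n$ and is $e^{O(K)}$ for exceptional $n$.

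Drive the root's choices in this phase by a fresh sequence of uniform variables, choosing $x_1$ when the variable is at most its probability. Let $F_n$ count the variables before the first one that is at most $1/(1+\mu_n)$. The $F_n$ are independent geometric variables with means $\mu_n$. Their variances sum to $O(H)$, and

$$
\sum_{j\le n}\mu_j\le f(n)-f(0)+H^{o(1)}.
$$

As $f(0)=\Theta(H)$, Kolmogorov's inequality gives $\sum_{j\le n}F_j\le f(n)$ for all $n<n^*$, with probability $1-O(1/H)$. On this event, induction over the iterations shows that phase $n$ chooses $y_0$ at most $F_n$ times and keeps $m(y_0)\le f(n)$.

So $n^*$ descents occur within $n^*+f(n^*)\le6H$ iterations. From then on $v(x_1)>e_0$, and $x_1$ is recommended. ∎

*Proof of (b).* Suppose first that $\ln N\le2^{H/5}$. We show that with probability $1-o(1)$ the infinite run has fewer than $H$ descents. By (F2) and (F3) this suffices, because $y_0$ is present after $H$ iterations except with probability $2^{-H}$.

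Stop the run at its $H$-th descent, so that every iteration begins with the root closed. To obtain uniformity in $N$, take any sequence $N=N(H)$. After passing to a subsequence, it is constant or tends to infinity.

**Case 1: $N\ge2$ is constant.** Fix $h$ with $2^h\ge100N^2$. While the bush of $y_0$ is incomplete up to level $h$, each iteration inserts a missing node of those levels with probability at least $2^{-h-1}$. So with probability $1-o(1)$ they are all present after $\lceil\sqrt H\rceil$ iterations.

Consider a later iteration and condition on its past. Let $p\le\frac12$ be the proposal probability of $x_1$, let $m=m(y_0)$, and let $X\in[0,N]$ be the increase of $m$. Let $J$ indicate a descent other than the first of the run.

The variable $X$ equals the number of particles through $y_0$ unless two of them share a node at level $h$. That has probability at most $1/200$, so $\mathbb EX\ge0.99N(1-p)$. By Bernoulli's inequality and (F3),

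$$
\mathbb EJ\le N(1-p)\,\psi(e^{-\lambda'm}),\qquad \psi(r)=\frac12\Big(r+\frac r{1+r}\Big).
$$

Here we used $1-(1-p)^N\le\frac N2\big(1-(1-p)^2\big)=N(1-p)\,\psi\big(\frac p{1-p}\big)$ and the fact that $\psi$ is increasing. Define

$$
\Psi(m)=\int_m^\infty\psi(e^{-\lambda'z})\,dz,\qquad\text{so that}\qquad \Psi(0)=\frac{1+\ln2}{2\lambda'}\le0.892H.
$$

Let $Y=\Psi(m)-\Psi(m+X)\in[0,N]$. As $\psi$ is increasing and concave with $\psi(0)=0$, we have $Y\ge Xe^{-\lambda'N}\psi(e^{-\lambda'm})$. Thus $\mathbb EJ\le1.02\,\mathbb EY$.

Over the whole run, $\sum Y\le\Psi(0)$. Hence $\sum J$ is at most $1.02\,\Psi(0)$ plus the martingale part of $\sum(J-1.02Y)$. This martingale has variance at most $\mathbb E\sum(J+1.05NY)=O(H)$. By Chebyshev's inequality, with probability $1-o(1)$ there are at most $0.91H+o(H)<H$ descents.

**Case 2: $N\to\infty$ and $\ln N\le2^{H/5}$.** Choose $h$ with $30\ln N\le2^h<60\ln N$, so that $h\le H/5+6$. Once the earlier levels of the bush of $y_0$ are present, level $j\le h$ is unbalanced in a given iteration with probability at most $2^{j+1}\exp(-N2^{-j}/24)$. The sum of these bounds over $j\le h$ is $o(1)$.

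So with probability $1-o(1)$, levels $0,\dots,h$ are present after $h+1$ iterations. By Markov's inequality, level $h$ is then balanced in at least $H/4$ of the iterations $h+2,\dots,\lfloor H/2\rfloor$, again with probability $1-o(1)$. By (F1), at that point

$$
m(y_0)\ge2.5H\ln N\ge2(\ln N)/\lambda'.
$$

By Lemma 1, the expected number of later descents, other than the first of the run, is $O(H/N)=o(H)$. The total is less than $H$ with probability $1-o(1)$.

**Case 3: $\ln N>2^{H/5}$.** We now consider the run without stopping it. Put

$$
R=\min\big(H-1,\lfloor\tfrac12\log\ln N\rfloor\big),\qquad D=R-1-\lceil7\log H\rceil,\qquad B_k=2^{R-k-1}.
$$

Then $R\ge H/10-1$, and $H^7\le B_k\le2^H$ for $1\le k\le D$.

*The first $R$ iterations.* Iteration $i$ has at most $2^i$ trajectories, so all counts are at most $2^R$ at the start of each of these iterations. Every action has proposal probability at least $\rho e^{-c(c_0+2^R)}$. Every trajectory therefore has proposal probability at least $e^{-O(R2^R)}\ge N^{-1/2}$, since $\ln N\ge4^R$.

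By Chernoff's bound, with probability $1-o(1)$ every trajectory in these iterations receives between $\frac12$ and $\frac32$ times its expected number of particles. The tree is then complete to depth $R$, no hit has occurred, and (F1) gives $m(y_k)\ge B_k/3$ for $1\le k\le D$. We condition on this event.

*Later hits have a large ESS.* Fix $i>R$ and $1\le k\le D$, and condition on a past in which $x_k$ is closed. Write $B=B_k$. We claim that

$$
\mathbb P\big(i\text{ is a hit and }\mathrm{ESS}_i(x_k)<B/3\big)\le e^{-H^3}. \tag{5}
$$

The target odds of $x_{k+1}$ at $x_k$ are at most $\zeta=\rho^{-1}e^{-cB\delta/6}=e^{-\Omega(H^4)}$. Condition also on the number $n$ of particles that reach $x_k$. If $n<B^2$, a hit has probability at most $B^2\zeta^{1/\eta}$.

Suppose that $n\ge B^2$, and cancel the common weight of the path to $x_k$. The $B$ nodes at depth $R$ in the bush of $y_k$ are balanced, given $n$, except with probability $2Be^{-B/24}$. In that case each trajectory through $y_k$ has normalized weight at most $3/B$ at $x_k$. Their total unnormalized weight is at least $n\,\pi_i(y_k|x_k)/2\ge n/4$.

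Now take an endpoint $u$ below $x_{k+1}$, with parent $u^-$ and proposal probability $\hat p(u|x_k)$. Since $\pi_i^+\le1$, a particle ending at $u$ has final weight at most

$$
p_i(u^-|x_k)/\hat p(u|x_k)\le\zeta/\hat p(u|x_k).
$$

The expected total weight through $x_{k+1}$ is therefore at most $n2^H\zeta$. This total exceeds $n/(2B)$ with probability at most $2^{H+1}B\zeta$. Outside the two failure events, every normalized weight at $x_k$ is at most $3/B$. All the failure probabilities are $e^{-\Omega(H^4)}$, which proves (5).

*The root stays closed.* Put $G_k=\lfloor\delta^2B_k/3\rfloor$ and $I=G_1\cdots G_D$. Then

$$
2^{R^2/2-O(H\log H)}\le I\le2^{H^2}.
$$

By (5) and a union bound, the hypothesis of Lemma 2 holds with probability $1-o(1)$. The root is then closed at the start of iterations $1,\dots,I$.

While the root is closed, each iteration raises $m(y_0)$ by at least $1$ with conditional probability at least $\frac12$. So $m_I(y_0)\ge I/4$ with probability $1-o(1)$. The value $v(x_1)$ changes only in a descent. By Lemma 1, the probability of any descent from iteration $I$ on is $O(HNe^{-\lambda'I/4})$. This is $o(1)$ provided that $\ln N\le I/(10H)$.

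If $R<H-1$, that inequality holds because $\ln N\le4^H$ and $I=2^{\Omega(H^2)}$. If $R=H-1$, it follows from the assumed bound on $N$ once $C$ is large enough. So the root stays closed forever, and (F3) completes the proof. ∎

### B.3 Accurate samplers

This bound holds for a class of selection rules. Let $a,a'$ be the two actions at $s$, and let $m$ be the larger of their counts. For a constant $\alpha\in(0,1]$, call a rule *$\alpha$-greedy* if it satisfies two conditions.

**(G1)** The difference $\pi(a|s)-\pi_\theta(a|s)$ has the same sign as $q(s,a)-q(s,a')$. In particular, equal values give the prior.

**(G2)** For some constant $C_1$: if $g=q(s,a')-q(s,a)>0$, then $\pi(a|s)\le C_1/(\pi_\theta(a'|s)\,g\,m^\alpha)$.

Rule (1) is $1$-greedy because $e^{-cmg}\le1/(cmg)$. It remains so under min–max rescaling, which only enlarges $g$. The policy tracked by PUCT [2] has the form $\pi(a|s)=\tau\,\pi_\theta(a|s)/(z-q(s,a))$, with $z>\max_aq(s,a)$ and $\tau=O(m^{-1/2})$. Taken to be the prior when $m=0$, it is $\frac12$-greedy.

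**Theorem 2 (formal).** *Fix an $\alpha$-greedy rule and use backup (2), with or without retrospective reweighting. There is a constant $C$ such that the following holds for every integer $2\le d\le H$. Any sampler that is $2^{-d}$-accurate at $x_0,\dots,x_{H-1}$ recommends $y_0$ on $T_H$ for all*

$$
1\le M\le2^{\alpha(Hd-d^2/2)-CH\log H}.
$$

*Proof.* Put $\xi=2^{-d}$ and

$$
h_k=\min\big(H-k-2,\ \lfloor\log(\rho/(2\xi))\rfloor\big),\qquad E_k=2^{\alpha h_k}H^{-4\eta-4}.
$$

Let $D$ be the largest $k\ge1$ with $E_k\ge16H^6$. If there is none, then $d=O(\log H)$ and the statement is vacuous for large $C$. Otherwise $D\le H-3$ and $\xi<\rho$.

By (G1), the target is uniform inside the bushes and the retrospective factors there equal $1$. On the first visit to a non-leaf spine node the target is the prior, so accuracy forces both children to be inserted.

Fix $1\le k\le D$ and write $h=h_k$. The first hit is at the earliest the $(H-k)$-th visit to $x_k$, so visits $1,\dots,h+1$ precede it. In those visits $\pi_i(y_k|x_k)\ge\rho$, by (F2) and (G1).

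Suppose that exactly levels $0,\dots,j-1$ of the bush of $y_k$ are present after visit $j\le h$. This is true for $j=1$. In visit $j+1$, the $2^j$ nodes of level $j$ have a common target probability $p\ge\rho2^{-j}\ge2\xi$. So they are all selected, with weights in $[p/2,3p/2]$. By induction, after visit $h+1$ the bush is complete up to level $h$, and $m(y_k)\ge2^h/3$.

Now consider a hit in which $x_k$ is closed. By (G2),

$$
\pi_i(x_{k+1}|x_k)\le\frac{6C_1}{\rho\,\delta\,2^{\alpha h}}\le\frac1{E_k}.
$$

Each trajectory through $y_k$ has target probability at most $2^{-h}\le1/E_k$. Also $\xi\le1/E_k$. Hence all normalized weights at $x_k$ are at most $2/E_k$ before retrospective reweighting.

In a hit, both children of each of $x_0,\dots,x_{H-2}$ are already present. Reweighting can therefore affect only the two children of $x_{H-1}$, and only on the first visit to that node. The factors are then at most $2$, and the two trajectories carry at most half of the total weight. So the final normalized weights are at most $8/E_k$, and $\mathrm{ESS}_i(x_k)\ge E_k/8$.

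Lemma 2 applies with $G_k=\lfloor\delta^2E_k/8\rfloor$. Each omitted level $k>D$ has $\min(H-k,d)=O(\log H)$, so

$$
\log I\ge\alpha\sum_{k=1}^H\min(H-k,d)-O(H\log H)=\alpha\Big(Hd-\frac{d^2}2\Big)-O(H\log H).
$$

For $1\le M<I$, both children of the root are present and $v_{M+1}(x_1)<e_0$. The prior at the root is uniform, so by (G1) the recommendation is $y_0$. ∎

### B.4 Matching upper bounds

Fix $M>H$. Call a run *nearly exact* if it selects every trajectory in each of its $M$ iterations and satisfies

$$
\sum_u|b_i(u|s)-p_i(u|s)|\le1/M\qquad\text{for all }s\text{ and all }H<i\le M.
$$

In such a run, a node at depth $r$ is inserted in iteration $r$ and is visited in every later iteration. Write $V_i=V^{\pi_i}$. For $H<i\le M$ the tree is complete, so $|\nu_i(s)-V_i(s)|\le1/M$. Exact evaluation is nearly exact.

**Lemma 3 (Enough particles).** *Suppose that every trajectory has proposal probability at least $p_{\min}$ in each of the first $M$ iterations. If $N\ge CM^3/p_{\min}$ for a sufficiently large absolute constant $C$, the run is nearly exact with probability at least $1-e^{-M}$.*

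*Proof.* There are at most $M2^H$ pairs of an iteration and a trajectory. By Chernoff's bound, all their multiplicities are within a factor $1\pm\frac1{3M}$ of their conditional means, except with probability $M2^{H+1}e^{-CM/27}\le e^{-M}$. On this event there are no insertions after iteration $H$, and hence no retrospective factors. The merged weights are then within that factor of $N$ times the target probabilities. The normalized weights are within a factor $1\pm1/M$ of $p_i(u|s)$. ∎

**Theorem 3 (formal).** *Use rule (1) and backup (2). There is a constant $C$ such that, on every instance and for every $M>H$, a nearly exact run has regret at most*

$$
2^{H^2/2}\,(CH^2\ln M)^H/M.
$$

*This is at most $2^{-H}$ when $M\ge2^{H^2/2+5H\log H}$. PMCTS is nearly exact with probability at least $1-e^{-M}$ whenever $\ln N\ge CH2^HM$.*

*Proof.* We find numbers $C_j$ such that every node $s$ of height $j$ satisfies

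$$
V^*(s)-V_i(s)\le C_j/i\qquad(H<i\le M+1).
$$

Leaves allow $C_0=0$. Assume the bound at height $j$. A node $s$ of that height has backup weights in $[1,2^j]$, and $m_i(s)\ge i-H\ge i/(H+1)$. Its initial value and the first $H$ iterations have total weight at most $1+H2^j$. Therefore

$$
|v_i(s)-V^*(s)|\le\frac{1+H2^j+2^j\sum_{l=H+1}^{i-1}(C_j/l+1/M)}{m_i(s)}\le\frac{A_j}i,
$$

where $A_j=2^j(H+1)(H+2+C_j\ln M)$.

Let $s$ now have height $j+1$. The Gibbs identity and $\pi_\theta\ge2^{-H}$ give

$$
\sum_a\pi_i(a|s)q_i(s,a)\ge\frac1{\beta_i(s)}\ln\sum_a\pi_\theta(a|s)e^{\beta_i(s)q_i(s,a)}\ge\max_aq_i(s,a)-\frac{H(H+1)}{ci}.
$$

We also have $V_i(sa)\ge q_i(s,a)-(A_j+C_j)/i$ and $\max_aq_i(s,a)\ge V^*(s)-A_j/i$. So we may take

$$
C_{j+1}=C_j+2A_j+H(H+1)/c.
$$

Then $C_{j+1}+1\le2^j\Lambda(C_j+1)$ with $\Lambda=O(H^2\ln M)$, and so $C_H\le2^{H^2/2}\Lambda^H$.

The recommended action has probability at least $\frac12$ under $\pi_{M+1}$. Its regret is thus at most $2C_H/M$, which is the stated bound. The bound decreases in $M$ for $\ln M\ge H$. At $M=2^{H^2/2+5H\log H}$ we have $\ln M\le H^2$, so it is at most $(C/H)^H\le2^{-H}$.

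Finally, all counts are at most $M2^H$ at the start of each of the $M$ iterations. Every action has proposal probability at least $2^{-H}e^{-c(c_0+M2^H)}$. Lemma 3 applies with $p_{\min}=e^{-O(H2^HM)}$. ∎

### B.5 Unit weights

**Theorem 4 (formal).** *Use rule (1) with unit weights. On every instance and for every $M>H$, a nearly exact run has regret $O(H^2\ln M/M)$. For a suitable constant $C$, the run is nearly exact with probability at least $1-e^{-M}$ if $\ln N\ge CHM$. If the proposal is uniform instead of tempered, $N\ge C2^HM^3$ suffices.*

*Proof.* Fix $H<i\le M$ and an internal node $s$. Its two children have the same count $n\ge i-H$. The update gives

$$
(c_0+n+1)\,q_{i+1}(s,a)-(c_0+n)\,q_i(s,a)=\nu_i(sa)+\frac{c_0\big(\nu_i(sa)-q_i(s,a)\big)}{n+1}=:\tilde Q_i(s,a).
$$

Hence

$$
\pi_{i+1}(a|s)=\pi_i(a|s)\,e^{c(\tilde Q_i(s,a)-\Gamma_i(s))},\qquad |\tilde Q_i(s,a)-V_i(sa)|\le\kappa_i, \tag{6}
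$$

where $\Gamma_i(s)$ normalizes the distribution and $\kappa_i=\frac1M+\frac{c_0}{i-H+1}$.

Both Kullback–Leibler divergences between $\pi_i$ and $\pi_{i+1}$ are nonnegative, so

$$
\sum_a\pi_i(a|s)\tilde Q_i(s,a)\le\Gamma_i(s)\le\sum_a\pi_{i+1}(a|s)\tilde Q_i(s,a).
$$

Put $g_i(s)=\sum_a\pi_{i+1}(a|s)V_i(sa)-V_i(s)$. Then $g_i(s)\ge\Gamma_i(s)-V_i(s)-\kappa_i\ge-2\kappa_i$. Unrolling the identity

$$
V_{i+1}(s)-V_i(s)=g_i(s)+\sum_a\pi_{i+1}(a|s)\big(V_{i+1}(sa)-V_i(sa)\big)
$$

gives $V_{i+1}(s)-V_i(s)\ge g_i(s)-2(H-1)\kappa_i$. Together with (6), this yields, for each action $a$,

$$
V_i(sa)-V_i(s)\le\frac1c\ln\frac{\pi_{i+1}(a|s)}{\pi_i(a|s)}+V_{i+1}(s)-V_i(s)+2H\kappa_i.
$$

Sum this inequality along an optimal path from a child $s'$ of the root. The left side telescopes to $V^*(s')-V_i(s')$. Then sum over $i$, using $\ln(1/\pi_{H+1}(a|s))=O(H)$ and $\sum_i\kappa_i=O(\ln M)$. We obtain

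$$
\sum_{i=H+1}^M\big(V^*(s')-V_i(s')\big)=O(H^2\ln M).
$$

The value $v_{M+1}(s')$ is the plain average of $M$ terms. All but $H$ of them are within $1/M$ of the corresponding $V_i(s')$. So $|v_{M+1}(s')-V^*(s')|=O(H^2\ln M/M)$ for both children of the root. Because $\pi_\theta\ge2^{-H}$, the stored value of the recommended child is within $H/(cM)$ of the larger stored value. The regret bound follows.

All counts are at most $M$ at the start of each iteration. Lemma 3 therefore applies with $p_{\min}=e^{-O(HM)}$ for the tempered proposal, and with $p_{\min}=2^{-H}$ for the uniform one. ∎
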